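\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\DP}{\textsc{Dijkstra-Prediction}}
\newcommand{\inrp}{\mathrm{INRP}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Savings Bound for\\ Dijkstra's Algorithm with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis of Dijkstra's algorithm with predictions for the
single-source many-targets shortest path problem. The main theorem of Feijen
and Sch\"afer bounds the expected number of nodes that this algorithm inserts
into its priority queue but never removes, on sparse random instances. We give
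a short proof of a stronger bound. The idea is to count target nodes only. In
expectation they make up a fixed fraction of the superfluous insertions, and
each of them is a left-to-right minimum of a random permutation. For average
degree $c$, target probability $q$ and prediction error $\varepsilon$, this
yields the bound $\frac1q\ln(1+(c-1)\varepsilon)$. The proof involves no
integrals, no binomial sums and no estimate for the queue size of Dijkstra's
algorithm. With an additional argument, we show that the original bound even
holds conditionally on the exact shortest path distance.
\end{abstract}

\section{Introduction}

An algorithm with predictions receives a guess about its input or output, and
should benefit from a good guess without being misled by a bad one. \citet{FS}
applied this idea to the \emph{single-source many-targets shortest path problem
(SSMTSP)}, which asks for the distance $D$ from a source $s$ to the nearest
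node of a target set $T$ in a weighted directed graph. Their algorithm \DP\
keeps a node out of the priority queue as long as its tentative distance
exceeds either a prediction $P=D+\varepsilon$ or the length $B$ of the best
path to a target found so far. The latter rule is due to \citet{BMST}.

The wasted work is measured by the number $\inrp$ of nodes that are inserted
but never removed. Consider a random graph of average degree $c\ge 8$ with
uniform edge weights, in which each node is a target with probability $q$, and
let $R$ be the number of nodes reachable from $s$ (see
Section~\ref{sec:prelim} for definitions). The main theorem of
\citet[Theorem~4]{FS} states that, for $D<1-\varepsilon$,
\begin{equation}\label{eq:FS}
\E[\inrp\mid R\text{ is large}]
\le \frac1q\left(1+\ln(c-1)-\ln\frac{1-D}{\varepsilon}\right)
=\frac{1+\ln\mu}{q},
\qquad\text{where }\mu:=\frac{(c-1)\varepsilon}{1-D}.
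\end{equation}

Two points in this statement need to be made precise. Firstly, a lower bound on
$\mu$ is implicit, because the right-hand side is negative for $\mu<1/e$. The
original derivation needs $\mu\ge1$: it splits a sum of $l$ terms at index
$(1-D)/(\varepsilon q)$, which must not exceed $l$, and then substitutes
$l=(c-1)/q$. Secondly, $D$ is itself random. We impose the hypothesis
$D<1-\varepsilon$ by conditioning, and prove a bound that does not depend on
$D$ and implies \eqref{eq:FS} for every admissible value of $D$. One may also
read \eqref{eq:FS} as being conditional on the exact value of $D$. The original
argument does not cover this reading, since the estimate $(c-1)/q$ is an
average over $D$, but we prove it as well.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the bound $\frac1q\ln(1+(c-1)\varepsilon)$ for all $q$ and
$\varepsilon$ (Theorem~\ref{thm:main}). It implies \eqref{eq:FS} whenever
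$\mu\ge 1/(e-1)\approx0.58$, and so in the whole range $\mu\ge1$. The complete
proof is in Section~\ref{sec:random}. It makes no approximations and counts all
insertions, whereas the original proof examines only the first scanned edge
into each node.

\item We show that the same idea gives the intermediate bound of
\citet[Theorem~3]{FS} for partial random instances in a few lines
(Proposition~\ref{prop:partial}).

\item We show that \eqref{eq:FS} holds for $\mu\ge1$ also conditionally on the
exact value of $D$ (Theorem~\ref{thm:exact}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Pruning and predictions.}
The only earlier proof of \eqref{eq:FS} that we know of is that of \citet{FS},
which extends the analysis of \citet{BMST}. It conditions, for each edge, on
the number of targets seen before it, bounds the insertion probability by an
integral, evaluates the resulting binomial double sum, and splits the remaining
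sum at an optimised index. It then imports from \citet{BMST} an approximation
of the final queue size of Dijkstra's algorithm. None of these steps is needed
here. We retain from the two papers the deferred exposure of edge weights, the
observation that about $1/q$ nodes are removed from the queue, and the use of
Jensen's inequality. What shortens the proof is the reduction to target nodes
in Lemma~\ref{lem:targets}.

\paragraph{Left-to-right minima.}
It is classical that a random permutation of $k$ numbers has
$H_k=1+\frac12+\dots+\frac1k$ left-to-right minima in expectation.
\citet{Noshita} and \citet{GT} used this to bound the number of
decrease-priority operations in Dijkstra's algorithm. They consider the edges
entering one node; we apply their idea to the edges entering the set $T$.

\subsection{Organisation of Paper}
Section~\ref{sec:prelim} describes the algorithm and the random model.
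Section~\ref{sec:savings} contains the short proof and its variant for partial
random instances. Section~\ref{sec:exact} gives the extension to a prescribed
value of $D$.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph on $n$ nodes with edge weights $w$. We put
$w(u,v)=\infty$ if $(u,v)\notin E$, so that $w$ determines $G$. We write $d(v)$
for the distance from $s$ to $v$, and $D=\min_{t\in T}d(t)$. The \emph{label}
of an edge $(u,v)$ is $d(u)+w(u,v)$. In the random model there are almost
surely no ties among finite distances or among finite labels, and we assume
this throughout.

\subsection{\DP\ Algorithm}

As in the analysis of \citet{FS}, the prediction $P=D+\varepsilon$ with
$\varepsilon\ge0$ is available from the start. The algorithm repeatedly removes
a node of minimum priority from the queue, which initially contains $s$. It
stops if this node is a target, and otherwise scans its outgoing edges, in an
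order of the heads that is fixed in advance. Let $B$ be the smallest label of a
previously scanned edge into $T$ (initially $B=\infty$). A scanned edge is
\emph{accepted} if its label is at most $\min\{B,P\}$. Accepted edges are
relaxed as in Dijkstra's algorithm, and the others leave the queue unchanged.
Thus a node $v\ne s$ is inserted exactly when an edge into $v$ is accepted for
the first time.

Since $\min\{B,P\}\ge D$, every scanned edge with label at most $D$ is
accepted. So, just as in Dijkstra's algorithm, the nodes with $d(u)\le D$ are
removed in order of distance, and no other node is removed. In particular, the
procedure of \citet{FS} for raising an underestimate is never called. We call
the nodes with $d(u)<D$ \emph{scanned} and denote their number by $K$.

\subsection{Random Model}

Each of the $n(n-1)$ possible edges is present with probability $p=c/n$, each
edge has a uniform weight in $[0,1]$, and each node is a target with
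probability $q=f/n>0$. All these choices are independent. Let $\alpha$ be the
positive solution of $\alpha=1-e^{-c\alpha}$; for $c\ge8$ we have
$\alpha>0.99$. Fix $\delta\in(0,1)$, and let $\A$ be the event that
\emph{$R$ is large}, i.e., $R\ge(1-\delta)\alpha n$. ``Sufficiently large $n$''
refers to a threshold that depends only on $c$ and $\delta$.

We use two standard results, only to handle the conditioning on $\A$.
\begin{itemize}
\item[(F1)] For fixed $c>1$ and $\delta\in(0,1)$, we have $\Prob(\A)\to\alpha$
as $n\to\infty$ \citep{Karp}. By monotonicity in $p$ and continuity of $\alpha$
in $c$, the same holds if merely $np\to c$.
\item[(F2)] Two events that are both decreasing in a finite family of
independent random variables are non-negatively correlated \citep{Harris}.
\end{itemize}

\section{Lower Bounds on Savings}\label{sec:savings}

\subsection{Random Instances}\label{sec:random}

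Let $Y$ be the number of \emph{target} nodes that are inserted but never
removed. We first show that it suffices to count these.

\begin{lemma}\label{lem:targets}
If $D<\infty$, then $\E[Y\mid w,D]=q\,\E[\inrp\mid w,D]$.
\end{lemma}

\begin{proof}
Fix $w$ and $D$. This fixes $P$ and the sequence of scanned edges. The nodes
that are never removed are those with $d(v)>D$, and they are still targets
independently with probability $q$. Whether such a node $v$ is a target has no
influence on $\min\{B,P\}$ until an edge into $v$ is accepted, and at that
moment $v$ is inserted. Hence the events ``$v$ is inserted'' and ``$v\in T$''
are independent. Summing over $v$ proves the claim.
\end{proof}

Let $N$ be the number of scanned edges into $T$ whose label lies in
$(D,D+\varepsilon]$.

\begin{lemma}\label{lem:records}
If $D<1-\varepsilon$, then
\[
\text{(a)}\quad \E[Y\mid G,D,N]\le\ln\left(1+\tfrac23N\right),
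\qquad\qquad
\text{(b)}\quad \E[N\mid D]\le\frac{p\varepsilon}{1-p}\,\E\bigl[K|T|\bigm|D\bigr].
\]
\end{lemma}

\begin{proof}
If $s\in T$, then $Y=N=0$. Otherwise, fix $T$ and the weights of all pairs
outside $(V\setminus T)\times T$. This fixes the distances $d'(u)$ from $s$ in
$G-T$. The variables $X_{ut}=d'(u)+w(u,t)$ for $u\notin T$ and $t\in T$ are
independent, and their minimum is $D$. The scanned nodes are those with
$d'(u)<D$, and for them $d'(u)=d(u)$. So $D$ determines the $K|T|$ pairs
$(u,t)$ with $u$ scanned, and their order in the scan.

(a) Let $C$ consist of the $N+1$ such pairs with $X_{ut}\in[D,D+\varepsilon]$.
Since $d'(u)<D$ and $D+\varepsilon<1$, each of these variables has the same
constant density $p$ on this interval. Permuting their values therefore changes
neither the joint density nor $G$, $D$ and $C$. Hence, given $G$, $D$ and $C$,
the labels of $C$ are scanned in uniformly random order. An accepted edge into
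$T$ belongs to $C$ because of $P$, and is a left-to-right minimum of $C$
because of $B$. Each inserted target has its own accepted edge, and one
inserted target is removed. So the conditional expectation of $Y$ is at most
\[
H_{N+1}-1=\sum_{j=2}^{N+1}\frac1j
\le\sum_{j=2}^{N+1}\ln\frac{2j+1}{2j-1}
=\ln\left(1+\tfrac23N\right),
\]
where we used $2x\le\ln\frac{1+x}{1-x}$ with $x=\frac1{2j}$.

(b) Given $D$ and the pair attaining it, each other variable $X_{ut}$ is
conditioned only on exceeding $D$, an event of probability at least $1-p$. It
thus lies in $(D,D+\varepsilon]$ with probability at most $p\varepsilon/(1-p)$.
\end{proof}

We can now prove the main theorem. The hypothesis of \citet{FS} corresponds to
$\tau=1-\varepsilon$.

\begin{theorem}\label{thm:main}
Let $c\ge8$ and let $n$ be sufficiently large. For all $q\in(0,1]$,
$\varepsilon\in[0,1)$ and $\tau\in(0,1-\varepsilon]$,
\[
\E[\inrp\mid R\text{ is large},\ D<\tau]\le\frac1q\ln\bigl(1+(c-1)\varepsilon\bigr).
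\]
This is at most the right-hand side of \eqref{eq:FS} for every
$D\in[0,1-\varepsilon)$ with $\mu\ge1/(e-1)$.
\end{theorem}

\begin{proof}
Fix $w$ and $|T|=m\ge1$, and list the nodes by increasing distance, with the
unreachable ones last. As $T$ is a uniform $m$-subset of $V$, the number of
nodes preceding the first target has mean $(n-m)/(m+1)\le n/m$. The event
$D<\tau$ says that this number, which then equals $K$, is below a fixed
threshold. Conditioning on it cannot increase the mean. Hence
$\E[K|T|\mid D<\tau]\le n$, and Lemma~\ref{lem:records}(b) gives
$\E[N\mid D<\tau]\le c\varepsilon/(1-p)$.

For fixed $T$, the events $\A$ and $D<\tau$ are both decreasing in $w$, and
$\A$ does not depend on $T$. So $\Prob(\A\mid D<\tau)\ge\Prob(\A)$ by (F2).
Since $\A$ is determined by $G$, Lemma~\ref{lem:targets},
Lemma~\ref{lem:records}(a) and Jensen's inequality yield
\begin{equation}\label{eq:jensen}
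q\,\E[\inrp\mid\A,D<\tau]
\le\ln\left(1+\tfrac23\,\E[N\mid\A,D<\tau]\right)
\le\ln\left(1+\frac{2c\varepsilon}{3(1-p)\Prob(\A)}\right).
\end{equation}
By (F1), $(1-p)\Prob(\A)\ge\frac{16}{21}$ for large $n$, and the last fraction
is then at most $\frac78c\varepsilon\le(c-1)\varepsilon$. Finally,
$1+(c-1)\varepsilon\le1+\mu\le e\mu$ if $\mu\ge1/(e-1)$.
\end{proof}

For the parameters $c=8$, $q=0.02$, $\varepsilon=0.1$ and $D=0.55$ considered
by \citet{FS}, the right-hand side of \eqref{eq:FS} is about $72$, while the
bound of Theorem~\ref{thm:main} is below $27$.

\subsection{Partial Random Instances}

The proof above bypasses the intermediate bound of \citet[Theorem~3]{FS}. We
include it because it applies to partly adversarial instances. In its setting,
$D$ is fixed and edges $e_1,\dots,e_l$ with distinct heads are scanned in this
order. The label of $e_i$ is uniform on $[D,b_i]$, where
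$b_i\ge D+\gamma\varepsilon$ for some $\gamma>1$ and $\varepsilon>0$, and its
head is a target with probability $q$, all independently. Like the original
proof, we count the insertions caused by these edges and need $lq\ge\gamma$.

\begin{proposition}\label{prop:partial}
If $\nu:=lq/\gamma\ge1$, then the edges $e_1,\dots,e_l$ cause at most
$\frac1q(1+\ln\nu)$ insertions in expectation.
\end{proposition}

\begin{proof}
Call $e_i$ \emph{good} if its label is at most $P$ and is below the labels of
all earlier $e_j$ into $T$. Only good edges cause insertions. Being good is
independent of whether the edge's own head is a target, so in expectation a
$q$-fraction of the good edges lead into $T$. These are the left-to-right
minima among the $J$ edges $e_i$ into $T$ with label at most $P$. Given the set
of these $J$ edges, their labels are independent and uniform on $[D,P]$. The
expected number of good edges is therefore $\frac1q\E[H_J]$. To conclude, note
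that $\E[J]\le\nu$ and $H_J\le\ln\nu+J/\nu$. The latter is clear for $J=0$, and
otherwise follows from $H_J\le1+\ln J$ and $\ln x\le x-1$.
\end{proof}

\section{Conditioning on the Exact Distance}\label{sec:exact}

Lemmas~\ref{lem:targets} and~\ref{lem:records} already hold conditionally on
$D$. To extend the theorem, we only need conditional versions of the estimates
for $K|T|$ and for the probability of $\A$. As usual, statements conditional on
$D$ hold almost surely.

\begin{lemma}\label{lem:K}
If $D<1$, then $\E[K|T|\mid D]\le 2n/(1-p)$.
\end{lemma}

\begin{proof}
Condition on $|T|=m\ge1$. Since $K=0$ if $D=0$, it suffices to show that
$\E[K\ind_{D\in I}]\le\frac{2n}{m(1-p)}\Prob(D\in I)$ for every interval
$I=(a,b]\subseteq(0,1]$. Let
\[
Z(x)=|\{u: d(u)\le x\}|\cdot\ind_{D>x}
\qquad\text{and}\qquad g(x)=\E[Z(x)].
\]
The function $g$ is continuous on $[0,1]$, as distances have no atoms in
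$(0,1]$. Let $M$ be the number of scanned nodes with distance in $I$. Checking
the cases $D\le a$, $D\in I$ and $D>b$ gives $K\ind_{D\in I}=M+Z(a)-Z(b)$.
Because $c/p=n$, the claim follows from the three inequalities
\[
\E[M]\le\frac nm\Prob(D\in I),\qquad
g(a)-g(b)\le\frac{c}{1-p}\int_a^b g(x)\,dx,\qquad
pm\int_a^b g(x)\,dx\le\Prob(D\in I).
\]

For the first, fix $w$. Given that no closer node is a target, a node is a
target with probability at least $m/n$. So its probability of being the nearest
target is at least $m/n$ times its probability of being scanned. Now sum over
the nodes with distance in $I$.

For the second, let $0\le x<x+h\le1$, and add $h$ modulo $1$ to the weight of
every edge leaving $s$. This preserves the distribution of the instance. Unless
one of these edges had weight above $1-h$, all distances other than $d(s)$ grow
by exactly $h$, and the new $Z(x+h)$ equals the old $Z(x)$. The value $Z(x)$ is
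determined by $T$ and the edges of weight at most $x$, with their weights.
Given these, the exception has probability at most $nph/(1-p)$. Hence
$g(x)-g(x+h)\le\frac{ch}{1-p}\,g(x)$. Sum this over ever finer partitions of
$I$.

For the third, fix $T\not\ni s$ and $d'$ as in the proof of
Lemma~\ref{lem:records}, so that $D$ is the minimum of the independent
variables $X_{ut}$. Let $z(x)=|\{u\notin T:d'(u)\le x\}|$; then
$Z(x)=z(x)\ind_{D>x}$. At a point $x\in(0,1)$, there are $mz(x)$ variables with
density $p$, so $D$ has density at least $pm\,z(x)\Prob(D>x)$. Integrate over
$I$ and average, noting that $Z$ vanishes if $s\in T$.
\end{proof}

The next lemma uses the assumption $f\ge4\ln n$, which is also made by
\citet[Proposition~1]{FS}.

\begin{lemma}\label{lem:R}
Let $c\ge8$, $f\ge4\ln n$ and let $n$ be sufficiently large. If $D<1$, then
$\Prob(\A\mid D)\ge0.95$.
\end{lemma}

\begin{proof}
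We have $\E[\,|T|\mid w,D]=1+q(n-K-1)\ge q(n-K)$, so Lemma~\ref{lem:K} gives
$\E[K(n-K)\mid D]=O(n^2/\ln n)$. By Markov's inequality,
$\min\{K,n-K\}\le n/\sqrt{\ln n}$ with conditional probability $1-o(1)$,
uniformly in $D$ and $f$. If $n-K\le n/\sqrt{\ln n}$, then $R\ge K$ is large.
Suppose that $K\le n/\sqrt{\ln n}$. Dijkstra's algorithm finds $K$, $D$ and the
nearest target $t$ by inspecting only $T$ and the pairs leaving scanned nodes.
Given this information, the other $n-K=(1-o(1))n$ nodes span an unconditioned
random graph that contains $t$. By (F1) with $\delta/2$ in place of $\delta$,
node $t$ reaches at least $(1-\delta)\alpha n$ nodes with probability at least
$\alpha-o(1)$, and hence so does $s$. The claim follows since $\alpha>0.99$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $c\ge8$, $f\ge4\ln n$ and let $n$ be sufficiently large. If
$D<1-\varepsilon$, then
\[
\E[\inrp\mid R\text{ is large},\ D]\le\frac1q\ln\bigl(1+1.7\,(c-1)\varepsilon\bigr).
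\]
This is at most the right-hand side of \eqref{eq:FS} whenever $\mu\ge1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:R}, $(1-p)^2\,\Prob(\A\mid D)\ge0.9$ for large $n$. So
Lemmas~\ref{lem:records}(b) and~\ref{lem:K} and $c\le\frac87(c-1)$ give
\[
\tfrac23\,\E[N\mid\A,D]
\le\frac{4c\varepsilon}{3(1-p)^2\,\Prob(\A\mid D)}
\le1.7\,(c-1)\varepsilon .
\]
The bound now follows from Lemma~\ref{lem:targets}, Lemma~\ref{lem:records}(a)
and Jensen's inequality, as in \eqref{eq:jensen}. Finally, $1+1.7\mu\le e\mu$
for $\mu\ge1$.
\end{proof}

\end{document}
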